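# A Provably Good Algorithm for Three-Layer Topological Via Minimization in Regions with a Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Topological via minimization asks for a multilayer routing with as few vias as possible when capacity constraints are ignored. We give polynomial-time approximation algorithms for three layers in any routing region with a fixed number of blocks. For two-terminal nets, our routing uses at most twice the minimum number of vias. For nets of unrestricted size, it uses at most eight times the minimum. For weighted nets of unrestricted size, we also find a via-free three-layer routing that omits at most twice the minimum possible weight. In particular, weighted vertex deletion to 3-colorability has a 2-approximation in circle graphs. Unless P = NP, no finite ratio is possible for four or more layers, even in a switchbox, or for three layers with multiterminal nets and arbitrarily many blocks. The results are theoretical, since the polynomial running times have very large degree.

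## I. INTRODUCTION

A wire in a multilayer circuit needs a via to change layers, and vias cost area, yield, and speed. Hsu [6] and Marek-Sadowska [10] therefore asked how few vias a routing needs when only its topology is considered. There are two natural objectives.

1) Route all the nets and minimize the number of vias.

2) Route some nets without vias and minimize the weight of the nets left for a second routing phase.

For two-terminal nets of unit weight, the two objectives coincide [10].

Both problems are NP-hard in a two-layer switchbox [13]. Exact algorithms are known for special regions such as crossing channels [5], [11]. Cong, Hossain, and Sherwani [4] showed that repeatedly removing a maximum planar subset routes at least $1-(1-1/k)^k$ of the optimal weight in $k$ layers. Their algorithm handles multiterminal nets and is polynomial for a fixed number of blocks. However, a bound on the routed weight gives no ratio for either objective above. When all nets fit in three layers, it still allows 29.6% of the weight to be omitted.

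Any finite ratio requires recognizing the instances that need no vias. For two-terminal nets in a switchbox, this is the problem of coloring a circle graph. For two layers one must hit odd cycles, and linear programming methods apply (see [7]). For four or more layers the recognition problem is NP-complete [15]. The three-layer case stayed open for decades, and an early algorithm for it was found to be flawed [2]. Ajaykrishnan, Ganian, Lokshtanov, and Surianarayanan [1] gave a quasi-polynomial algorithm, and such a bound was later obtained for outerstring graphs [3]. Very recently, Lewandowski [8] gave a polynomial algorithm. These algorithms do not address instances in which some nets must be omitted. To our knowledge, no constant ratio was known for three layers, even for two-terminal nets in a switchbox.

In this paper, we obtain constant ratios for three layers and any fixed number $b$ of blocks. The ratio is 2 for the omitted weight (Theorem 1). For the number of vias, it is 2 for two-terminal nets and 8 in general (Theorem 2). The running time is $m^{O(b+1)}$ for $m$ terminals. The ratios depend on neither $b$ nor the sizes of the nets.

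The difficulty is that the omitted nets crossing a cut can form an arbitrary set, which a dynamic program cannot store. Our program makes the two sides agree only on the layer that each net *would* use. Each side then decides separately whether to give the net up. We show that this can be arranged with polynomially many states, so that each net omitted by an optimal solution is paid for at most twice.

Section II formulates the problems. Section III presents the algorithm and derives its performance from a lemma that is proved in Section IV. Section V gives the hardness results, and Section VI lists open questions.

## II. FORMULATION OF THE PROBLEM

A *routing region* is a disc from which $b$ disjoint interior discs, the *blocks*, have been removed. A *switchbox* has $b=0$. A set $V$ of $m$ *terminals* lies on the boundary of the region. It is partitioned into $n$ *nets*, each with at least two terminals and a positive weight. A set $X$ *touches* a set $S$ if $X\cap S\ne\emptyset$. The set $S$ *splits* $X$ if $X$ touches both $S$ and its complement.

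A family of disjoint sets of terminals is *planar* if its members can be connected by disjoint trees in the region, each meeting the boundary only at its own terminals. A *$k$-planar subset* is a union of $k$ planar families of nets. The *net deletion problem* asks for a $k$-planar subset that omits the least weight.

In a *routing*, each net is connected by wires on the layers and by *vias*, each of which joins two adjacent layers at an interior point. Wires of different nets on the same layer are disjoint. Each terminal is attached to one layer, which may be chosen freely. The *via minimization problem* asks for a routing with the fewest vias. Until Section V, we take $k=3$.

Two disjoint sets $X,Y$ *cross* in a cyclic order if some $x,x'\in X$ and $y,y'\in Y$ occur in the order $x,y,x',y'$. In a disc, a family is planar exactly when no two of its members cross. We first reduce general regions to cyclic orders, using the idea of merging blocks from [9] and [4].

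Orient each boundary curve with the region on its left. This arranges the terminals in at most $b+1$ cycles. A *merge* exchanges the successors of two terminals in different cycles, which joins those cycles. Let $\Pi$ be the set of cyclic orders obtainable by merging until one cycle remains. Then $|\Pi|\le m^{2b}$.

**Lemma 1:** A family of disjoint sets of terminals is planar if and only if, for some $\pi\in\Pi$, no two of its members cross in $\pi$.

*Proof:* Regard the region as a sphere with holes. Holes without terminals do not affect planarity, so we fill them in. A merge corresponds to cutting the region along an arc between two boundary curves, and every merge can be realized by such an arc. A family that is planar after the cut was planar before it. This proves the "if" part.

For the converse, it suffices to find an arc that joins two different boundary curves and avoids a given drawing. Suppose some tree meets two curves. The border of a thin neighborhood of this tree consists of arcs joining its terminals in a cyclic sequence, and one of these arcs joins different curves. Otherwise, each curve together with its trees forms a closed set, and these sets are disjoint. Take an arc that joins two of the sets and whose interior avoids all of them. Where it would end on a tree, continue alongside that tree to the boundary. ∎

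A *frame* is a triple $(\pi_1,\pi_2,\pi_3)\in\Pi^3$. Given a frame, break the original cycles after every terminal used in one of its merges. If there is only one cycle, break it anywhere. This gives $s\le 6b+1$ *segments*, each consecutive and identically directed in all three orders. In particular, **the three orders agree on the union of any two segments.**

Number the terminals $1,\dots,m$, one segment after another. An *interval* is a set of consecutive terminals within one segment. It is an arc of each $\pi_i$.

A *layering* for a frame is a family of disjoint nonempty sets, called *pieces*, each contained in a net and assigned to a layer. No two pieces on layer $i$ may cross in $\pi_i$. By Lemma 1, the 3-planar subsets are exactly the sets of whole nets that form a layering for some frame. A layering is *complete* if it covers $V$. Its *excess* is then the number of pieces minus $n$.

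The next lemma extends the observation of [10] to multiterminal nets.

**Lemma 2:** A routing with $x$ vias gives a complete layering of excess at most $x$ for some frame. A complete layering of excess $e$ gives a routing with at most $2e$ vias. In this routing, a net with exactly two pieces, on layers 1 and 2, uses one via.

*Proof:* A net whose wiring has $p$ single-layer components uses at least $p-1$ vias. Take the nonempty terminal sets of the components as pieces and apply Lemma 1.

Conversely, draw the pieces as disjoint trees on their layers, using a short stub for a singleton. Consider a net with $p\ge2$ pieces. If it has pieces both on and off layer 2, they can be connected by $p-1$ joins between adjacent layers. Otherwise, add a short wire without terminals on a layer adjacent to all its pieces, and use $p\le2(p-1)$ joins.

To realize the joins, choose a distinct interior point for each. On each layer, choose one point for each join as well. This point lies on the relevant wire if the join involves the layer, and off all wires otherwise. Any finite sequence of distinct interior points can be carried to any other of the same length by a homeomorphism that fixes the boundary. Applying one such homeomorphism to each layer aligns the joins, and each join becomes a via. ∎

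## III. OVERVIEW OF THE ALGORITHM

Fix a frame. The algorithm recursively splits the set of terminals and records which *objects* may still use each layer. It has two modes. In *deletion mode*, the objects are the nets. In *via mode*, they are the *links*, that is, the pairs of terminals belonging to the same net.

A *state* $(Q;A_1,A_2,A_3)$ consists of a nonempty set $Q\subseteq V$ and three sets of objects touching $Q$. An object is *present* if it belongs to some $A_i$. In the *initial state*, $Q=V$ and every $A_i$ contains all objects. A state is *final* if $|Q|=1$ and at most one $A_i$ is nonempty.

A *step* replaces a state by two states $(Q';A'_1,A'_2,A'_3)$ and $(Q'';A''_1,A''_2,A''_3)$ that satisfy the following conditions for each $i$.

- **(C1)** The sets $Q',Q''$ partition $Q$, and $A'_i\cup A''_i\subseteq A_i$.
- **(C2)** An object of $A'_i\cup A''_i$ that touches both $Q'$ and $Q''$ belongs to both $A'_i$ and $A''_i$, and to none of the other four sets.
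- **(C3)** Suppose $X\in A'_i$ does not touch $Q''$, $Y\in A''_i$ does not touch $Q'$, and $X,Y$ come from different nets. Then $X$ and $Y$ do not cross in $\pi_i$.

The step *drops* the objects that are present in the old state and in neither new state. A *plan* is a binary tree of steps with the initial state at its root and final states at its leaves. Its *cost* is the sum of the following charges.

- In deletion mode, each step pays the weight of the nets it drops.
- In via mode, a step from a state with terminal set $Q$ pays 1 for each dropped link $\{u',u\}$ with $u'<u$, $u'\in Q$, and $u\notin Q$. A leaf $\{u\}$ also pays 1, unless $u$ is the first terminal of its net or some link $\{u',u\}$ with $u'<u$ is present there.

The *top* of a set of at least two terminals is the lowest node whose terminal set contains it.

**Lemma 3:** In deletion mode, a plan of cost $c$ gives a 3-planar subset that omits weight at most $c$. In via mode, it gives a complete layering of excess at most $c$. Both can be found in polynomial time.

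*Proof:* Say that an object is *kept on layer $i$* if it belongs to $A_i$ at the leaf of each of its terminals. By (C1), it then belongs to $A_i$ at every node it touches.

Let $X,Y$ be objects from different nets, both kept on layer $i$. Take a lowest node touched by both. It is not a leaf. One of its children is touched only by $X$ and the other only by $Y$. By (C3), $X$ and $Y$ do not cross.

*Deletion mode.* By (C2), a net that is never dropped is present at every node it touches. It has one and the same layer at both children of its top, so it is kept on that layer. Thus the kept nets form a layering, and every other net has been paid for.

*Via mode.* Suppose a link $\{u',u\}$ with $u'<u$ is present at the leaf $\{u\}$. By (C1) and (C2), it has one and the same layer at both children of its top. On the path down to $u'$, it either remains present and is kept, or is dropped and paid for. Hence, apart from the first terminals of the nets, at most $c$ terminals lack a kept link to an earlier terminal. The graph of kept links on $V$ therefore has at most $n+c$ components.

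Since the leaves are final, the links of a component all lie on one layer. Put isolated terminals on layer 1. Components $X,Y$ of different nets on one layer do not cross. Indeed, $X$ is connected, so it lies on one side of each link of $Y$. Thus no pair in $X$ crosses a link of $Y$, and the connected set $Y$ lies on one side of each such pair.

Finally, while two sets of the same net cross on the same layer, replace them by their union. If a third set crosses neither of them, they lie in the same gap between its consecutive terminals, so it does not cross their union. The result is the required layering. ∎

The main work is to show that a small collection of states contains an inexpensive plan.

**Lemma 4:** For each frame and each mode, one can construct in $m^{O(b+1)}$ time a collection $\mathcal S$ of states with the following property.

a) In deletion mode, if some layering consists of whole nets and omits weight $d$, then some plan with states in $\mathcal S$ costs at most $2d$.

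b) In via mode, if some complete layering has excess $e$, then some plan with states in $\mathcal S$ costs at most $4e$.

We prove Lemma 4 in Section IV. The algorithm is shown in Fig. 1.

```
Algorithm: Split-and-drop;
1. for each frame do
     construct the collection S of Lemma 4;
     for each state σ in S, in increasing order of |Q|, do
       if σ is final then f(σ) := its charge (0 in deletion mode)
       else f(σ) := minimum of charge + f(σ') + f(σ'')
              over all steps from σ to states σ', σ'' in S
              (infinity if there is no such step);
2. choose the frame that minimizes f(initial state);
3. recover its plan and output the solution of Lemma 3;
end.
```

Fig. 1. The split-and-drop algorithm.

There are at most $m^{6b}$ frames, and (C1)–(C3) can be checked in polynomial time. Lemmas 1, 3, and 4 therefore give our first result.

**Theorem 1:** For weighted multiterminal nets in a region with $b$ blocks, a 3-planar subset that omits at most twice the minimum possible weight can be found in $m^{O(b+1)}$ time. ∎

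Next suppose that an optimal routing has $x$ vias. By Lemmas 2–4, via mode finds a complete layering of excess at most $4x$, and hence a routing with at most $8x$ vias.

For two-terminal nets, we use deletion mode with unit weights instead. The via-free nets of the optimal routing form a 3-planar subset, so we omit at most $2x$ nets. We make the terminals of each omitted net singleton pieces on layers 1 and 2. By Lemma 2, this costs one via per omitted net.

**Theorem 2:** Three-layer via minimization in a region with $b$ blocks can be approximated in $m^{O(b+1)}$ time with ratio 8 for multiterminal nets and with ratio 2 for two-terminal nets. The routing is specified by its frame, pieces, and joins. ∎

A chord representation of a circle graph can be computed in polynomial time [14]. The case $b=0$ of Theorem 1 thus has the following consequence.

**Corollary:** Minimum-weight vertex deletion to a 3-colorable graph has a polynomial-time 2-approximation in circle graphs. The same holds in intersection graphs of polygons inscribed in a circle, when polygons with distinct corners are given. ∎

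Theorem 1 also applies to channels whose exits may be reordered. By [4, Lemma 3], one can compute an ordering that preserves every set that is $k$-planar under any ordering.

Theorem 1 also bounds the routed weight. If a fraction $1-\delta$ of the total weight is 3-planar, then we route at least a fraction $1-2\delta$. This improves on the three-layer ratio $19/27$ of [4] whenever $\delta<8/35$.

## IV. CONSTRUCTING INEXPENSIVE PLANS

Throughout this section, we fix a frame and a layering. We use the layering to construct a plan, and then show that each of its states has a description of $O(s\log m)$ bits. The algorithm does not need to know the layering, because it enumerates all descriptions.

### A. Bundles and Hulls

**Lemma 5:** Let $I,J$ be disjoint arcs of $\pi_i$. Let $X,X'$ be pieces on layer $i$, possibly equal, that each touch both arcs. Suppose another piece $Y$ on layer $i$ has a terminal that lies, along $I$, between some $x\in X\cap I$ and some $x'\in X'\cap I$. Then $Y\subseteq I\cup J$.

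*Proof:* Call this terminal $y$, and suppose $y'\in Y$ lies outside $I\cup J$. Removing $y$ and $y'$ breaks $\pi_i$ into two arcs, one containing $x$ and the other containing $x'$. All of $J$ lies in one of them. Hence $X$ or $X'$ touches both arcs and crosses $Y$, a contradiction. ∎

Consider a partition of $V$ into intervals, called *cells*. The *signature* of a piece is the set of cells it touches. A *bundle* is a nonempty family consisting of all pieces on one layer that have a given signature of size at least two. In each of these cells, the bundle has a *hull*, which is the smallest interval containing its terminals in that cell. Cells and hulls are together called *items*. Items of different kinds or layers are counted separately, even when they are equal as sets.

**Lemma 6:**

a) A bundle with three or more cells consists of one piece.

b) Hulls of different bundles on the same layer are disjoint.

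c) Take two different bundles on layer $i$. A set contained in the union of the hulls of the first does not cross, in $\pi_i$, a set contained in the union of the hulls of the second.

d) Cutting one cell in two adds at most 7 hulls per layer, and hence at most 22 items.

e) For the partition into segments, each layer has at most $7(s-1)$ hulls.

*Proof:* a) Suppose that noncrossing pieces $X,Y$ share three cells. The piece $Y$ lies in an arc containing no terminal of $X$. Choose a terminal of $Y$ in each shared cell. The cell of the middle one lies wholly in this arc, so $X$ does not touch it, a contradiction.

b) If two hulls in a cell $I$ meet, then a piece $Y$ of one bundle has a terminal in the hull of the other. By Lemma 5, $Y\subseteq I\cup J$ for every further cell $J$ of that other bundle. Since $Y\not\subseteq I$, there is only one such $J$. Both bundles then have signature $\{I,J\}$, so they are equal.

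c) By b), four alternating terminals would lie in four distinct, alternating hulls. Each piece touches every hull of its bundle, so two pieces on layer $i$ would cross.

d) Cut $I$ into $I_1,I_2$ and fix a layer. By b), at most one hull straddles the cut. If its bundle has three or more cells, it gains one hull. If its signature is $\{I,J\}$, it is replaced by bundles with signatures among $\{I_1,J\}$, $\{I_2,J\}$, and $\{I_1,I_2,J\}$, a gain of at most five hulls. A new bundle with signature $\{I_1,I_2\}$ may add two more. No other hull changes.

e) For layer $i$, the arguments above use only that the cells are arcs of $\pi_i$. Start with one cell and make $s-1$ cuts. ∎

### B. Splitting a Switchbox

A *rule* is a polynomial-time procedure that assigns a layer to every set of terminals and is specified, given the frame, by $O(\log m)$ bits. It is *correct* on a piece if it returns that piece's layer. All our rules have the fixed formats described in the proofs below, so they can be enumerated.

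The next lemma adapts the halving argument of [1] to multiterminal pieces. It rests on their observation that, of two disjoint families that cross each other completely, one uses at most one layer. Otherwise, as there are only three layers, the families would share a layer.

**Lemma 7:** Let $C$ be a union of at most two segments, divided into four nonempty arcs $L,T,R,B$ in cyclic order. There is an arc $D$ of $C$ that either contains $L$ and avoids $R$, or contains $T$ and avoids $B$, together with a rule that is correct on every piece contained in $C$ and split by $D$.

*Proof:* Consider only pieces contained in $C$. We build a list of tests, each with an answer. The rule returns the answer of the first test passed, or layer 1 if none is passed. After adding a test, we discard the pieces that pass it.

At most three pieces touch all four arcs, since any two such pieces cross. Identify each by one of its terminals and record its layer.

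Among the remaining pieces, those touching $L$ and $R$ and those touching $T$ and $B$ form disjoint families that cross completely. One family uses at most one layer. By symmetry, assume it is the first, and add the test "touches $L$ and $R$" with that layer as its answer. We now enlarge $L$ and $R$ while maintaining that no remaining piece touches both.

If $|T|\ge2$, halve $T$, so that the order is $L,T_1,T_2,R$. Consider the pieces touching $L$ and $T_2$, and those touching $T_1$ and $R$. These families are disjoint by the invariant, and they cross completely. If the first uses at most one layer, add its test and move $T_2$ into $R$. Otherwise, add the test for the second and move $T_1$ into $L$.

When $T$ is a single terminal, add a test for the piece containing it, if any, and move it into $L$. Then treat $B$ in the same way. Let $D$ be the final $L$. Every piece split by $D$ has been discarded, so the rule is correct on it.

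The list is determined by the four initial arcs, at most three terminals with their layers, and a constant number of bits for each of $O(\log m)$ rounds. ∎

### C. Splitting a General Routing Region

When there are blocks, the three layers have different cyclic orders. Two pieces may then cross in one order and not in another. We find a split whose analysis needs only two segments, on which the orders agree. Put $\kappa=43\cdot66\cdot88$.

**Lemma 8:** Let $M\subseteq V$ with $|M|\ge\kappa s$. There is a union $S$ of at most two intervals such that
$$|M\cap S|\ge88\quad\text{and}\quad|M\setminus S|\ge88,$$
together with a rule that is correct on every piece split by $S$.

*Proof:* Take the bundles of the partition into segments. By Lemma 6e), the ends of their hulls cut $V$ into at most $43s$ intervals. One such interval $Z$, in a segment $I$, contains at least $66\cdot88$ terminals of $M$. Every hull that meets $Z$ contains $Z$. Hence at most one bundle per layer has a piece touching $Z$.

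If two of these bundles have the same signature $\{I,J\}$, put $C=I\cup J$. Otherwise put $C=I$. Consider a piece that touches $Z$ and is not contained in $C$. If it touches three or more segments, it is the only piece of its bundle and can be identified by a terminal. If it touches two segments, its signature identifies its bundle among the at most three. Thus some rule $\rho_0$ is correct on all such pieces.

Divide $Z$ into consecutive intervals
$$L_1,T_1,R_1,\ \dots,\ L_{22},T_{22},R_{22},$$
each containing at least 88 terminals of $M$. Let $B_j=C\setminus(L_j\cup T_j\cup R_j)$. Lemma 7 gives an arc $D_j$ and a rule $\rho_j$ for each $j$. Both $D_j$ and $C\setminus D_j$ contain at least 88 terminals of $M$.

If some $D_j$ or $C\setminus D_j$ is contained in $Z$, take it as $S$. The rules $\rho_0$ and $\rho_j$ cover all pieces that it splits.

Otherwise, each $D_j$ contains $L_j$ and avoids $R_j$. Write $D_j=[q_j,p_j)$ in the cyclic order of $C$. Then $p_j$ lies in $T_j$ or is the first terminal of $R_j$. Also $q_j\notin Z$, since otherwise the preceding case would apply.

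The set $C\setminus Z$ consists of at most three intervals. For each such interval $Z'$ and each layer $i$, let $H_i(Z')$ be the smallest interval, possibly empty, containing the terminals in $Z'$ of the layer-$i$ pieces that touch $Z$. The ends of these intervals cut $C\setminus Z$ into at most 21 parts. Hence $q_j$ and $q_l$ lie in the same part for some $j<l$. Let $Z'$ contain this part, and put
$$U=[p_j,p_l)\subseteq Z,\qquad W=[\min(q_j,q_l),\max(q_j,q_l))\subseteq Z'.$$
The set $W$ may be empty.

Membership in $U\cup W$ changes at the same places around $C$ as membership in the symmetric difference of $D_j$ and $D_l$. These two sets are therefore equal or complementary in $C$. So a piece contained in $C$ and split by $U\cup W$ is split by $D_j$ or $D_l$, and the corresponding rule gives its layer. Both $U$ and $U\cup W$ contain $R_j$ and avoid $L_j$, so either set satisfies the required inequalities.

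*Case 1: $W$ meets at most one of the intervals $H_i(Z')$.* Take $S=U$. All pieces touching both $U$ and $W$ lie on one layer, which we record. Any other piece split by $U$ is either not contained in $C$, so that $\rho_0$ applies, or is contained in $C$ and split by $U\cup W$.

*Case 2: $W$ meets two of them, say $H_1(Z')$ and $H_2(Z')$.* Then $W$ is contained in both. Take $S=U\cup W$. A split piece not covered by $\rho_0,\rho_j,\rho_l$ touches $W$, does not touch $Z$, and is not contained in $C$. If it were on layer 1 or 2, Lemma 5 would place it inside $Z'\cup Z\subseteq C$. Hence it is on layer 3.

In every case, the rule consists of at most three earlier rules and a constant number of interval tests. ∎

### D. The Decomposition Tree

We apply Lemma 8 recursively. As in algorithms for tree decompositions [12], each split divides the information that must be remembered.

**Lemma 9:** There is a rooted binary tree in which each node $v$ has a set $Q_v$ and a partition $\mathcal P_v$ of $V$ into cells, with the following properties.

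a) The root has $Q_v=V$, the leaves have $|Q_v|=1$, and every $Q_v$ is a union of cells of $\mathcal P_v$.

b) The sets of the children of $v$ partition $Q_v$. Both children have the same partition $\mathcal P_v^+$, which refines $\mathcal P_v$.

c) Each internal node $v$ has a rule $\rho_v$ that is correct on every piece touching both children.

d) At most $K=4\kappa s+88$ items of $\mathcal P_v$ lie in $Q_v$.

*Proof:* Give the root the partition into segments, which has at most $22s$ items. Consider a node $v$ with $|Q_v|\ge2$ and $\mu\le K$ items in $Q_v$. Let $M$ be the set of first terminals of these items. A terminal lies in at most four items, so $|M|\ge\mu/4$.

If $\mu\ge4\kappa s$, take $S$ and $\rho_v$ from Lemma 8. Otherwise let $S$ be one terminal of $Q_v$. At most one piece is then split, and a constant rule suffices.

Give the children the nonempty sets $Q_v\cap S$ and $Q_v\setminus S$. Obtain $\mathcal P_v^+$ by cutting at the ends of the intervals of $S$. There are at most four cuts, so the total number of items grows by at most 88.

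Map each old cell to the new cell containing its first terminal. Map each old hull to the new hull on the same layer containing its first terminal. Each image is contained in its old item, so the map is injective. The number of items in a child is therefore at most 88 plus the number of old items whose first terminal lies in that child.

If Lemma 8 was used, this is at most $88+(\mu-88)\le K$. Otherwise it is at most $88+4\kappa s=K$. The process ends because the sets shrink. ∎

### E. The States and Their Cost

We now turn this tree into a plan. In deletion mode, the *true object* of a piece is the piece itself. In via mode, its *true objects* are the links between its consecutive terminals in the numbering.

An object $X$ is *eligible for layer $i$ at $v$* if one of the following holds with respect to $\mathcal P_v$.

- **(E1)** $X$ lies in one cell.
- **(E2)** $X$ touches exactly two cells and lies in the union of the hulls of a layer-$i$ bundle whose signature consists of those two cells.
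- **(E3)** $X$ is a true object of a layer-$i$ piece that touches at least three cells.

A true object of a layer-$i$ piece is eligible for layer $i$ at every node. Moreover, eligibility at a child implies eligibility at its parent. This is clear for (E1), and it follows from the previous sentence for (E3). For (E2), either the two cells lie in one cell of the parent, or the bundle lies in a two-cell bundle of the parent whose hulls contain its hulls.

Each object, with top $t$, is *admitted* to at most one layer. In deletion mode, a net $P$ is admitted to layer $\rho_t(P)$. In via mode, a link of a net $P$ is admitted to layer $i$ in either of two mutually exclusive cases.

- **(A1)** It is a true object of a layer-$i$ piece that touches at least three cells of $\mathcal P_t^+$.
- **(A2)** The net $P$ touches exactly two cells of $\mathcal P_t^+$, the link joins consecutive terminals of $P$, and $\rho_t(P)=i$.

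Give the root the initial state. At every other node $v$, let $A_i(v)$ consist of the objects that touch $Q_v$, are eligible for layer $i$ at $v$, and are either contained in $Q_v$ or admitted to layer $i$.

**Lemma 10:** These states form a plan. Each can be computed in polynomial time from the instance, the frame, and a description of $O(s\log m)$ bits.

*Proof:* Condition (C1) holds because eligibility passes from child to parent. For (C2), an object touching both children is contained in neither, so it can appear only on the layer to which it is admitted. Its eligibility is the same at both children, since they have the same partition.

Let $X,Y$ be as in (C3). If either lies in one cell, the other avoids that cell, so they do not cross. Otherwise, each lies in the hulls of the bundle supplied by (E2) or (E3). These bundles are different. A common two-cell bundle would make $X$ and $Y$ touch the same cells, and a common larger bundle would put them in the same net. Lemma 6c) now gives (C3).

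At a leaf $\{u\}$, the set $\{u\}$ is a cell. An object of $A_i$ therefore satisfies (E2) or (E3), which forces $u$ to lie in a piece on layer $i$. Hence the state is final.

It remains to describe the state at a nonroot node $v$. First list the at most $K$ cells in $Q_v$. They determine $Q_v$ and the objects of type (E1).

Next list explicitly the members of each $A_i(v)$ that satisfy (E3) but not (E1). In deletion mode, each has a hull of its own in $Q_v$. In via mode, each joins the last terminal of one hull to the first terminal of the next hull of the same piece, and one of these hulls lies in $Q_v$. So there are at most $2K$ such objects. The list includes every present link that is not contained in $Q_v$ and is admitted by (A1).

Finally, consider the at most $K$ two-cell bundles with a cell in $Q_v$. For each, record its layer and its two hulls. If both cells lie in $Q_v$, this determines its objects of type (E2).

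If only one cell lies in $Q_v$, all these objects have the same top $t$. It is the lowest ancestor whose set contains the other cell. Record $\rho_t$ and the two cells of $\mathcal P_t^+$ that contain the hulls. This information decides admission in deletion mode and decides (A2) in via mode.

There are $O(K)=O(s)$ records, each of $O(\log m)$ bits. ∎

*Proof of Lemma 4:* Let $\mathcal S$ consist of the initial state and all states with descriptions of the form and length in Lemma 10. This collection does not depend on the layering, and it can be constructed in $m^{O(s)}=m^{O(b+1)}$ time. We bound the cost of the plan just constructed.

a) A net on layer $i$ of the layering is always eligible for layer $i$. By Lemma 9c), it is also admitted to layer $i$. It is therefore never dropped.

Let $P$ be an omitted net. The nodes at which $P$ is present form a subtree containing the root, and $P$ is dropped only at leaves of this subtree. Since $P$ is not a true object, it is present at a nonroot node only if it touches at most two cells there.

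Suppose $P$ touches both children of a node $v$ other than its top. Then it also has a terminal outside $Q_v$. It touches at least three cells of $\mathcal P_v^+$, and so is present at neither child. Thus the subtree can branch only at the top of $P$, and it has at most two leaves. Each omitted net is paid for at most twice, for a total of at most $2d$.

b) A link admitted by (A1) is always eligible for its layer. It is therefore kept and never dropped.

Suppose a true link of a piece $X$ has top $t$ and is not admitted by (A1). Then $X$ lies in the two cells of $\mathcal P_t^+$ that contain the ends of the link. Hence $t$ is the top of $X$, and the link is the unique true link of $X$ between those cells. Each piece thus has at most one such *exceptional* link. By the same argument, each net has at most one link admitted by (A2).

Consider a net that consists of one piece. By Lemma 9c), its exceptional link, if any, is admitted by (A2) to the correct layer. All its true links are kept, and it has no other admitted links. Steps charge only for admitted links, so this net costs nothing.

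Now consider a net with $p\ge2$ pieces. A leaf can pay only if its terminal is the first of a piece or the later end of an exceptional link. The first terminal of the net does not pay, so its leaves pay at most $2p-1$ in total. The steps pay at most 1, for the link admitted by (A2). The net therefore costs at most $2p\le4(p-1)$. Summing over the nets gives $4e$. ∎

## V. LIMITS OF APPROXIMATION

We use Unger's result [15] that $k$-colorability of circle graphs is NP-complete for each fixed $k\ge4$. It gives the first part of the following theorem, and an elementary reduction gives the second.

**Theorem 3:** Unless P = NP, neither net deletion nor via minimization has a polynomial-time algorithm with any finite ratio in either of these settings:

a) a fixed number $k\ge4$ of layers, with two-terminal nets in a switchbox;

b) three layers, with multiterminal nets and the number of blocks given as input.

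*Proof:* A finite ratio would decide whether the optimum is zero. In a), this is $k$-colorability of circle graphs.

For b), take a graph without isolated vertices and create one net for each vertex. For each edge $uv$, create a block with four terminals belonging, in cyclic order, to $u,v,u,v$. Adjacent vertices cannot share a layer, because their terminals alternate around a block. The nets of an independent set touch disjoint sets of blocks, so they can be routed inside disjoint discs enclosing those sets. The optimum is therefore zero exactly when the graph is 3-colorable. ∎

## VI. CONCLUSIONS AND FUTURE EXTENSIONS

For every fixed number of blocks, three-layer via minimization and net deletion have constant-ratio approximations, with no restriction on net size. The same proofs cover two layers if $A_3$ is kept empty. Unless P = NP, three is the largest number of layers for which such guarantees exist.

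The exponent in the running time is far too large for practical use, and we have not implemented the algorithm. A small exponent, even for switchboxes, would be valuable. We do not claim that the ratios 2 and 8 are best possible. Like [4], our model ignores routing capacities, and we have not shown that the guarantees extend to routings that must respect them.

*Historical Note:* The observation on completely crossing families and the halving procedure in Lemma 7 are due to Ajaykrishnan *et al.* [1]. Dynamic programming over a tree that depends on the unknown coloring is used by Lewandowski [8], whose theorem settles the zero-cost case for two-terminal nets in a switchbox. The additions here are the states that tolerate omitted nets, the bound of two payments per net, the treatment of blocks in Lemma 8, and the accounting for vias.
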